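# THE ITERATION EXPONENT 1/3 FOR BOX-CONSTRAINED QUADRATIC PROGRAMMING WITH A TRIDIAGONAL OR M-MATRIX HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictor-corrector algorithm of Guo and Wu [1] reduces the duality gap of a convex quadratic program with upper bounds by a factor $\varepsilon$ in $O(\sqrt n\ln(1/\varepsilon))$ iterations. We study how far the exponent $1/2$ can be lowered when the bounds are the only constraints. First, for large $n$ and $\ln(1/\varepsilon)$ between a constant and $n^{2/3}$, we construct a problem with a tridiagonal M-matrix Hessian that requires $\Omega(n^{1/3}\ln(1/\varepsilon))$ steps. This holds for every feasible method whose steps are polynomial arcs of bounded degree along which the complementarity products have bounded ratios, and it answers a question of Vladu for quadratic optimization. Second, we prove that the unchanged algorithm attains this order for all tridiagonal, diagonally dominant and M-matrix Hessians. With a pentadiagonal Hessian, the original bound is tight for $\ln(1/\varepsilon)$ between a constant and $\sqrt n$.

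## 1. Introduction

Guo and Wu [1] carried the predictor-corrector method of Mizuno, Todd and Ye [2] over to convex quadratic programming with upper bounds, using a corrector that also lowers the duality gap. Their guarantee is of order $\sqrt n$ iterations for each halving of the gap. Far fewer iterations are observed for a closely related method on box-constrained problems [3].

For linear programs, Todd and Ye [4] proved a lower bound of order $n^{1/3}$ for long-step methods. Mut and Terlaky [5], building on Deza et al. [6], obtained $n^{1/2-\delta}$ for a predictor-corrector method, for every $\delta>0$. These examples rely on general linear constraints.

For quadratic programs constrained only by $x\ge0$, Vladu [7] showed that $O(n^{1/3})$ barrier iterations halve the gap when the Hessian is an M-matrix. He asked whether this is optimal for "reasonable" interior point methods. Liu, Sidford and Tu [8] have since reached a polylogarithmic count for the companion problem of matrix scaling, and note that their argument fails for quadratic optimization.

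In this paper we show that $1/3$ is the true exponent for following the central path, with or without upper bounds. The lower bound comes from a discretized string settling on an obstacle. The upper bound needs a new argument: the proof in [7] rests on the tangent of the central path being nonnegative, and upper bounds destroy this property. For the algorithm of [1] on box-constrained problems, with $n$ large and $\ln(1/\varepsilon)\ge32$, the outcome is as follows.

| Hessian | Worst-case iterations | Range of the lower bound |
|---|---|---|
| diagonal | $\Theta(n^{1/4}\ln(1/\varepsilon))$ | all such $\varepsilon$ |
| tridiagonal, diagonally dominant, or M-matrix | $\Theta(n^{1/3}\ln(1/\varepsilon))$ | $\ln(1/\varepsilon)\le n^{2/3}$ |
| pentadiagonal, or arbitrary | $\Theta(n^{1/2}\ln(1/\varepsilon))$ | $\ln(1/\varepsilon)\le n^{1/2}$ |

The middle row is the main result. The first is elementary, and the last shows that the improvement stops at the next bandwidth.

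Several ideas are borrowed. Many copies of one constraint steer the central path in [5,6], and pieces of a trajectory are counted in [9]. Iterations are bounded by a curvature integral in [10,11]. The cubic identity (21) below is a form of the energy identity of [7], which was inspired by Mądry [12].

Section 2 recalls the algorithm. Section 3 gives the examples and the lower bounds, and Section 4 proves the matching upper bounds. The last section discusses the scope of the results.

## 2. The Algorithm

Let $Q\in R^{n\times n}$ be symmetric positive semidefinite and let $d>0$. The problem is

$$(\mathrm{QP})\qquad \min\ f(x)=c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad x+z=d,\quad x\ge0,\quad z\ge0 .$$

Let $F^0$ be the set of $(x,z,s,w)>0$ with

$$x+z=d,\qquad s-w=Qx+c. \tag{1}$$

Put $\hat x=(x,z)$, $\hat s=(s,w)$ and $\mu=\hat x^T\hat s/(2n)$. Products, quotients and powers of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. Weak duality gives

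$$f(x)-\min f\le 2n\mu . \tag{2}$$

We use the neighbourhoods

$$N(\alpha)=\{(x,z,s,w)\in F^0:\ \|\hat x\hat s-\mu e\|\le\alpha\mu/2\}, \tag{3}$$

$$W(\Gamma)=\{(x,z,s,w)\in F^0:\ \max_i\hat x_i\hat s_i\le\Gamma\min_i\hat x_i\hat s_i\}. \tag{4}$$

Let $\mathcal L$ be the space of directions $(\Delta\hat x,\Delta\hat s)$ with $\Delta x+\Delta z=0$ and $\Delta s-\Delta w=Q\Delta x$. The Newton system with right side $\rho$ is

$$(\Delta\hat x,\Delta\hat s)\in\mathcal L,\qquad \hat s\,\Delta\hat x+\hat x\,\Delta\hat s=\rho . \tag{5}$$

It has a unique solution. With $v=\sqrt{\hat x\hat s}$, this solution satisfies the standard estimates (see [1])

$$0\le\Delta x^TQ\Delta x=\Delta\hat x^T\Delta\hat s\le\tfrac14\|\rho/v\|^2,\qquad \|\Delta\hat x\,\Delta\hat s\|\le\tfrac12\|\rho/v\|^2. \tag{6}$$

We take the parameter values $\alpha=\tau=1/4$ suggested in [1].

**Algorithm**

*Initialization.* Choose a point of $N(1/4)$.

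*Predictor step.* Solve (5) with $\rho=-\hat x\hat s$. Take the largest step $\theta$ that ends in $N(1/2)$. If every $\theta<1$ is admissible, the limit point is optimal and the run ends.

*Corrector step.* At the new point put $\bar\mu=(1-1/(4\sqrt{2n}))\mu$. Solve (5) with $\rho=\bar\mu e-\hat x\hat s$ and take the full step.

An iteration consists of both steps. By Lemma 3.4 and formulas (33), (35) and (46) of [1], it ends in $N(1/4)$, and it replaces $\mu$ by a value $\mu^+$ with

$$(1-\theta)\Big(1-\frac1{4\sqrt{2n}}\Big)\mu\le\mu^+\le(1-\theta/2)^2\mu . \tag{7}$$

**Lemma 2.1.** *As long as $\mu>0$, the polygon traced by the algorithm lies in $W(2)$.*

*Proof.* Along the predictor direction,

$$\hat x(\theta)\hat s(\theta)=(1-\theta)\hat x\hat s+\theta^2\Delta\hat x\,\Delta\hat s,\qquad \mu(\theta)\ge(1-\theta)\mu . \tag{8}$$

One of $\Delta x_1,\Delta z_1$ is nonnegative, and the corresponding multiplier is nonpositive for $\theta\ge1$. So only $\theta<1$ is admissible. After division by $1-\theta$, the product vector in (8) is affine in $\theta^2/(1-\theta)$. The inequality in (3) defines a convex cone of product vectors. Hence the whole predictor segment lies in $N(1/2)\subset W(2)$.

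For a step $\lambda\in[0,1]$ along the corrector direction, the products are $(1-\lambda)\hat x\hat s+\lambda\bar\mu e+\lambda^2\Delta\hat x\Delta\hat s$. Here $\|\rho\|^2\le\mu^2/8$ and $v^2\ge\frac34\mu e$, so (6) gives $\|\Delta\hat x\Delta\hat s\|\le\mu/12$. All products therefore lie in $[2\mu/3,4\mu/3]$. ∎

## 3. The Examples

Fix $\Gamma\ge1$ and an integer $r\ge1$. By compactness there is $C_r\ge1$ such that

$$\max_I|P_1|\cdot\max_I|P_2|\le C_r\max_I|P_1P_2| \tag{9}$$

for all polynomials $P_1,P_2$ of degree at most $r$ and all compact intervals $I$. Let $\gamma\in\{2,3\}$ and assume

$$4\ln(1440\Gamma)\le\ln(1/\varepsilon)\le n^{1-1/\gamma}. \tag{10}$$

Define

$$\eta=\frac1{5C_r(1+\Gamma)},\qquad K=\Big\lfloor\Big(\frac{\eta n}{240\Gamma}\Big)^{1/\gamma}\Big\rfloor,\qquad R=\big\lfloor\tfrac13\ln(1/\varepsilon)\big\rfloor,\qquad J=KR,$$

$$\mu_*=\frac{K^\gamma}{6n},\qquad \mu^*=\frac{\mu_*}{\varepsilon},\qquad G=2n\mu^*,\qquad U=\lceil5nG\rceil .$$

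We take $n$ so large that $K\ge4$. Then $\eta\le1/10$, $J\le n/4$, $G\ge1$ and $1440\Gamma\cdot8^R<1/\varepsilon$.

Let $h_j=2^{\lceil j/K\rceil}$ and $\ell_j=h_1+\dots+h_j$ for $j\ge1$. These numbers satisfy

$$2\le h_j\le\ell_j\le2Kh_j,\qquad h_{j+3}\le2h_j,\qquad \sum_{l\ge j}1/h_l\le2K/h_j. \tag{11}$$

Both examples have $n$ variables. Among them are $\xi_1,\dots,\xi_m\in[0,U]$, with $m\ge n/2$, which are tied together by

$$f_0=\frac U2\sum_{i=1}^{m-1}(\xi_i-\xi_{i+1})^2 .$$

**Example A** ($\gamma=3$). Let $m=n-J$. The other variables are $x_1,\dots,x_J\in[0,U]$. With $x_0=\xi_m$ and $x_{J+1}=0$, minimize

$$f=f_0+\sum_{j=1}^{J+1}\frac{(x_{j-1}-x_j)^2}{2h_j}+\sum_{j=1}^Jh_jx_j .$$

The Hessian is tridiagonal, positive definite and diagonally dominant, with nonpositive off-diagonal entries. In particular it is an M-matrix.

The barrier terms of the $\xi_i$ hold up one end of a heavy string. As $\mu$ decreases, the nodes $x_J,x_{J-1},\dots$ reach the floor in turn, and each landing bends the central path.

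**Example B** ($\gamma=2$). Let $m=n-2J+1$. The other variables are $x_j\in[0,h_j]$ for $1\le j\le J$ and $y_j\in[-U,U]$ for $1\le j<J$. With $y_0=\xi_m$ and $y_J=0$, minimize

$$f=f_0+\frac U2\sum_{j=1}^J(y_{j-1}-x_j-y_j)^2+\sum_{j=1}^J\ell_jx_j .$$

A shift of the $y_j$ gives the form (QP). In the order $\xi_1,\dots,\xi_m,x_1,y_1,x_2,\dots,x_J$, the Hessian is pentadiagonal.

In this section $z_j,s_j,w_j$ denote the upper slack and the two multipliers of $x_j$. We introduce forces $\varphi_j$, in terms of which (1) reads

$$\text{A:}\qquad \varphi_j=(x_{j-1}-x_j)/h_j,\qquad s_j-w_j=h_j+\varphi_{j+1}-\varphi_j, \tag{12}$$

$$\text{B:}\qquad \varphi_j=U(y_{j-1}-x_j-y_j),\qquad s_j-w_j=\ell_j-\varphi_j. \tag{13}$$

The next three lemmas concern an arbitrary point of $W(\Gamma)$ with $\mu\le\mu^*$. We write $M$ for its largest complementarity product, so that $\mu\le M\le\Gamma\mu$.

**Lemma 3.1.** *The multipliers of all the bounds $\pm U$ sum to at most $1$, and*

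$$nM\le2\Gamma(\xi_m+1)(\varphi_1+1). \tag{14}$$

*In Example B we also have $\xi_m\le1+\sum_jx_j$, and $|\varphi_j-\varphi_l|\le1$ for all $j,l$.*

*Proof.* Every term of $f$ is nonnegative and vanishes at the origin, so $f\le G$ by (2). At most $n$ expressions are squared with weight $U/2$. Their absolute values sum to at most $\sqrt{2nG/U}\le1$.

Thus $\xi_i\le\xi_m+1$, and in Example B, $|y_j|\le1+\sum_lx_l$ for $0\le j<J$. Also $\sum_lx_l\le G/2$, and in Example A, $\xi_m\le x_1+2\sqrt G$. Every variable therefore has absolute value at most $4G$, and every bound $\pm U$ has slack at least $G$. Since the products sum to at most $G$, the first assertion follows.

In Example B, $\varphi_{j+1}-\varphi_j=\partial f/\partial y_j$ is the difference of the two multipliers of $y_j$. This gives $|\varphi_j-\varphi_l|\le1$.

Finally, $\sum_i\partial f/\partial\xi_i=\varphi_1$. So the multipliers of the bounds $\xi_i\ge0$ sum to at most $\varphi_1+1$. Each is at least $M/(\Gamma(\xi_m+1))$, and $m\ge n/2$. This proves (14). ∎

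**Lemma 3.2.** *In Example A, suppose $1\le j\le l\le J$ and $x_l>2M/h_j$. Then $\varphi_k>(l+1-k)h_j/2$ for $j\le k\le l+1$.*

*Proof.* Call an index $k\in[j,J]$ high if $x_k>2M/h_j$. A high index has $s_k<h_j/2$, so by (12)

$$\varphi_k>\varphi_{k+1}+h_j/2 . \tag{15}$$

If $k$ is high and $\varphi_{k+1}\le0$, then $x_{k+1}\ge x_k>0$. Hence $k<J$, the index $k+1$ is high, and $\varphi_{k+2}\le0$. This cannot continue indefinitely, so $\varphi_{l+1}>0$.

Now apply (15) for $k=l,l-1,\dots,j$. At each stage $\varphi_k>0$ gives $x_{k-1}>x_k$, so the next index in this list is high too. ∎

Put $a_j=h_j^{\gamma-1}/(1+\Gamma)$. The following lemma shows that when one variable falls to this level, a slightly later one is already pressed against its bound.

**Lemma 3.3.** *In both examples:*

(i) *if $x_j\le a_j$, then $M\le\eta h_j^\gamma$ and $\mu<\mu^*$;*

(ii) *if $x_j\le a_j$ and $j+3\le J$, then $s_{j+3}\ge h_j/2$ and $x_{j+3}<a_{j+3}$;*

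(iii) *if $\mu\le\mu_*$, then $x_K\le a_K$.*

*Proof.* For (i) it suffices to prove

$$nM\le240\Gamma K^\gamma h_j^\gamma . \tag{16}$$

Indeed, this gives $M\le\eta h_j^\gamma$ and $\mu\le1440\Gamma\cdot8^R\mu_*<\mu^*$. In (ii), the first inequality implies the second, because then $x_{j+3}\le2M/h_j\le2\eta h_j^{\gamma-1}<a_{j+3}$. Under the hypothesis of (iii), we have $f\le K^\gamma/3$ and $M\le\Gamma\mu_*\le\eta<a_K$.

*Example A.* Let $x_j\le a_j$. Then $\varphi_{j+1}\le h_j$. Summing (12) and using Lemma 3.1, we get $\varphi_l\le h_j+\ell_j+1$ for $l\le j$. Therefore

$$\varphi_1+1\le3\ell_j,\qquad \xi_m+1=1+x_j+\sum_{l\le j}h_l\varphi_l\le5\ell_j^2 .$$

Now (14) and (11) give (16).

If $x_l>2M/h_j$ for some $l\ge j+2$, Lemma 3.2 would give $\varphi_{j+1}>h_j$. So $x_{j+2},x_{j+3},x_{j+4}$ lie in $[0,2M/h_j]$. It follows that $|\varphi_{j+3}|$ and $|\varphi_{j+4}|$ are at most $2M/h_j^2\le2\eta h_j$. By (12), $s_{j+3}\ge(1-4\eta)h_j\ge h_j/2$, which proves (ii).

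For (iii), suppose $x_K>a_K>M=2M/h_1$. Lemma 3.2 with $j=1$ gives $\varphi_k>K+1-k$ for $k\le K$. Then $f\ge\sum_{k\le K}\varphi_k^2>K^3/3$, a contradiction.

*Example B.* Let $x_j\le a_j$. Then $z_j\ge\Gamma x_j$, so $w_j\le s_j$ by (4), and $\varphi_j\le\ell_j$ by (13). Hence $\varphi_l\le\ell_j+1$ for all $l$. For $l>j$ we obtain $s_l\ge h_l-1\ge h_l/2$ and $x_l\le2M/h_l$. This includes the first inequality of (ii).

By Lemma 3.1 and (11),

$$\varphi_1+1\le2\ell_j,\qquad \xi_m+1\le2\ell_j+4KM/h_j .$$

Thus (14) gives $nM\le32\Gamma K^2(h_j^2+M)$. Since $32\Gamma K^2\le n/2$, (16) follows.

For (iii), suppose $x_K>a_K>M$. Then $s_K<1$, so $\varphi_K>2K-1$, and $\varphi_l>2K-2$ for all $l$. For $l\le K-2$, (13) gives $w_l>2$, hence $z_l<1$ and $x_l>1$. Then $f>(K-1)(K-2)\ge K^2/3$, a contradiction. ∎

**Theorem 3.1.** *Assume (10) and $K\ge4$. In either example, let a continuous curve in $W(\Gamma)$ join a point with $\mu\ge\mu^*$ to a point with $\mu\le\varepsilon\mu^*$. If the curve consists of polynomial arcs of degree at most $r$, then the number of arcs is at least*

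$$K(R-1)/3=\Omega\big(n^{1/\gamma}\ln(1/\varepsilon)\big),$$

*with a constant depending only on $\Gamma$ and $r$. The same holds for Example A with its upper bounds deleted, where $\mu$ and $W(\Gamma)$ are defined by the $n$ remaining products.*

*Proof.* Discard an initial part of the curve, so that $\mu=\mu^*$ at the start and $\mu\le\mu^*$ throughout. Consider the indices $j=K,K+3,K+6,\dots$ not exceeding $J$. By Lemma 3.3, each has $x_j>a_j$ at the start and $x_j\le a_j$ at the end. Let $\sigma_j$ be the first time at which $x_j=a_j$. Part (ii) of that lemma gives $\sigma_{j+3}<\sigma_j$.

Let $\sigma'$ be the last time in $[\sigma_{j+3},\sigma_j]$ at which $x_{j+3}=a_{j+3}$. On $I=[\sigma',\sigma_j]$ we have $x_{j+3}\le a_{j+3}$, so part (i) gives $x_{j+3}s_{j+3}\le\eta h_{j+3}^\gamma$ there. However,

$$x_{j+3}(\sigma')\,s_{j+3}(\sigma_j)\ge\frac{a_{j+3}h_j}2\ge\frac{h_{j+3}^\gamma}{4(1+\Gamma)}>C_r\,\eta\,h_{j+3}^\gamma .$$

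By (9), the interior of $I$ contains a junction of two arcs. There are $\lfloor(J-K)/3\rfloor$ such intervals, with disjoint interiors. This proves the bound.

If the upper bounds of Example A are deleted, then (2) and $\mu\le M\le\Gamma\mu$ still hold. The proofs above apply with all upper multipliers equal to zero. ∎

The theorem also applies to methods described only by their iterates.

**Corollary 3.1.** *Fix $\Gamma_0,\kappa\ge1$, and take any problem of Theorem 3.1 with $\Gamma=\kappa^2\Gamma_0$ and $r=1$. Let a sequence in $W(\Gamma_0)$ lead from $\mu\ge\mu^*$ to $\mu\le\varepsilon\mu^*$, with each primal slack changing by a factor in $[1/\kappa,\kappa]$ per step. Then it has $\Omega(n^{1/\gamma}\ln(1/\varepsilon))$ terms.*

*Proof.* On the segment between consecutive points $(\hat x,\hat s)$ and $(\hat x',\hat s')$, the vector $\hat x(\lambda)$ is within a factor $\kappa$ of both $\hat x$ and $\hat x'$. So $\hat x(\lambda)\hat s(\lambda)$ is within a factor $\kappa$ of $(1-\lambda)\hat x\hat s+\lambda\hat x'\hat s'$. The segment therefore lies in $W(\Gamma)$, and Theorem 3.1 applies. ∎

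An iteration of the quadratic optimization method in [7] passes between central points and changes each variable by a bounded factor. Example A without upper bounds thus shows that its rate of $O(n^{1/3})$ iterations per halving of $\mu$ cannot be improved.

## 4. Convergence Results

We now bound the number of iterations by an integral along the central path, and then estimate that integral. The special notation of Section 3 is no longer in force.

For each $v>0$ in $R^{2n}$, exactly one point of $F^0$ has $\hat x\hat s=v^2$. It is given by the minimizer of $f-\sum_iv_i^2\ln\hat x_i$, and it depends smoothly on $v$. Put $\pi=\sqrt{\hat x/\hat s}$. The solution of (5) with $\rho=2vg$ has the form

$$\big(\pi(g+Cg),\ (g-Cg)/\pi\big)\in\mathcal L, \tag{17}$$

and this relation defines a matrix $C$.

Two directions in $\mathcal L$ satisfy $\Delta\hat x^T\Delta'\hat s=\Delta x^TQ\Delta'x$. This form is symmetric and positive semidefinite, so (17) gives $C=C^T$ and $\|C\|\le1$.

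**Lemma 4.1.** *Along a smooth curve in $F^0$, the vector $k=Cv$ satisfies $\dot k=C\big(k\,(C\dot v)/v\big)$.*

*Proof.* The tangent of the curve is (17) with $g=\dot v$. Hence

$$\dot{\hat x}/\hat x=(\dot v+C\dot v)/v,\qquad \dot{\hat s}/\hat s=(\dot v-C\dot v)/v, \tag{18}$$

and $\omega=\dot\pi/\pi$ equals $(C\dot v)/v$. Differentiating (17) with $g=v$, we get

$$\big(\pi(g_1+g_2),\ (g_1-g_2)/\pi\big)\in\mathcal L,\qquad g_1=\dot v+\omega k,\quad g_2=\omega v+\dot k .$$

Thus $g_2=Cg_1$. Since $\omega v=C\dot v$, this says $\dot k=C(\omega k)$. ∎

We parametrize the central path by $t=\sqrt\mu$, so that $v=te$, and put $u(t)=Ce$. Write $\|\zeta\|_Q^2=\zeta^TQ\zeta$. From (18) and Lemma 4.1,

$$t\dot{\hat x}/\hat x=e+u,\qquad t\dot{\hat s}/\hat s=e-u,\qquad \|u\|^2+\|\dot x\|_Q^2=2n, \tag{19}$$

$$\frac d{dt}(tu)=C(u^2), \tag{20}$$

$$\frac d{dt}(t\,e^Tu)=\sum_iu_i^3 . \tag{21}$$

**Lemma 4.2.** *Let $\psi(t)=n^{1/4}+\|u(t)\|_4$ and $t_0>t_1>0$. Started with $\mu=t_0^2$, the algorithm reaches $\mu\le t_1^2$ within $1+9\int_{t_1}^{t_0}\psi(t)\,dt/t$ iterations.*

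*Proof.* Consider an iterate in $N(1/4)$ with $\mu=t^2$. Its vector $v$ satisfies $\|v-te\|\le t/8$. Join $te$ to $v$ by a segment traversed in unit time. On this segment Lemma 4.1 gives

$$\|\dot k\|_4\le\|\dot k\|\le\|k\|_\infty\|\dot v\|/\min_iv_i\le\|k\|_4/7 .$$

So $\|k\|_4\le2t\|u(t)\|_4$ at the iterate. The predictor direction is (17) with $g=-v/2$. Therefore

$$\|\Delta\hat x\,\Delta\hat s\|=\tfrac14\|v^2-k^2\|\le\mu\psi(t)^2 .$$

Subtracting its mean does not increase the norm of a vector. For $\theta\le1/(4\psi(t))$, (8) thus yields

$$\|\hat x(\theta)\hat s(\theta)-\mu(\theta)e\|\le(1-\theta)\frac\mu8+\frac\mu{16}\le\frac{\mu(\theta)}4 .$$

The step taken is at least $1/(4\psi(t))$. By (7), the iteration lowers $\ln t$ by at least $1/(8\psi(t))$.

By (20), $\|t\dot u\|_4\le\|u\|_4^2+\|u\|_4\le\psi^2$. Hence $1/\psi$ is 1-Lipschitz as a function of $\ln t$. During the first $1/(8\psi(t))$ of the decrease, $\psi$ stays at least $\frac89\psi(t)$. Every iteration except possibly the last therefore uses up at least $1/9$ of the integral. ∎

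Identity (21) controls the integral of $\sum u_i^3$, while we need $\sum|u_i|^3$. The task is to bound the negative cubes. For the next two lemmas assume

$$Q_{ij}\le0\quad(i\ne j),\qquad Qe\ge0 . \tag{22}$$

Then

$$\|\zeta\|_Q^2=\sum_{i<j}|Q_{ij}|(\zeta_i-\zeta_j)^2+\sum_i(Qe)_i\zeta_i^2 . \tag{23}$$

Write $u=(p,q)$ in accordance with $\hat x=(x,z)$. Let $D_1=\mathrm{diag}(t^2/x^2)$, $D_2=\mathrm{diag}(t^2/z^2)$ and $H=Q+D_1+D_2$. This is a nonsingular M-matrix, so $H^{-1}\ge0$ entrywise. We separate the effects of the lower and upper bounds by means of the nonnegative vectors

$$a=2tH^{-1}(e/x),\quad b=2tH^{-1}(e/z),\quad \tilde a=2H^{-1}(p^2/x),\quad \tilde b=2H^{-1}(q^2/z).$$

Differentiating $xs=zw=t^2e$ gives $\dot s=Ha-D_1\dot x$ and $\dot w=Hb+D_2\dot x$. Since $\dot s-\dot w=Q\dot x$, we obtain

$$\dot x=a-b,\qquad \tfrac12(\dot s+\dot w)=\tfrac12Q(a+b)+D_2a+D_1b . \tag{24}$$

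By (19), $\dot x\dot s=e-p^2$ and $\dot z\dot w=e-q^2$. Differentiating $xs=zw=t^2e$ twice therefore gives $\ddot s=H\tilde a-D_1\ddot x$ and $\ddot w=H\tilde b+D_2\ddot x$. In the same way,

$$\ddot x=\tilde a-\tilde b,\qquad \tfrac12(\ddot s+\ddot w)=\tfrac12Q(\tilde a+\tilde b)+D_2\tilde a+D_1\tilde b . \tag{25}$$

Since $H\succeq D_1$, we have $a^THa\le4t^2(e/x)^TD_1^{-1}(e/x)=4n$, and similarly for $b$. Thus

$$\|a\|_Q\le2\sqrt n,\qquad \|b\|_Q\le2\sqrt n . \tag{26}$$

In the next two lemmas all integrals are over $1/2\le t\le1$. The vectors $\bar x$ and $\bar z$ are the componentwise maxima of $x(t)$ and $z(t)$ on this interval.

**Lemma 4.3.** *Assume (22). At $t=1$, every vector $g\ge0$ in $R^n$ satisfies*

$$g^TD_2a\le\sqrt n\,\big(\|g\|_Q+4\|g/\bar x\|\big),\qquad g^TD_1b\le\sqrt n\,\big(\|g\|_Q+4\|g/\bar z\|\big).$$

*Proof.* By the symmetry between $x$ and $z$, it suffices to prove the first inequality. Put $E=Q+D_2$. We have $a>0$ and

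$$(Ea)_i=\frac2{x_i}-\frac{a_i}{x_i^2}\le\min\Big\{\frac2{x_i},\frac1{a_i}\Big\}.$$

Let $y$ minimize $y^TEy$ subject to $y\ge a$, and let $\lambda=Ey$. The optimality conditions say that $\lambda\ge0$, and that $y_i=a_i$ whenever $\lambda_i>0$. At such an index $\lambda_i\le(Ea)_i$, because the off-diagonal entries of $E$ are nonpositive. Consequently

$$0\le\lambda_ix_i\le2,\qquad \lambda_iy_i\le1,\qquad \|y\|_Q^2\le\lambda^Ty\le n . \tag{27}$$

For any $\zeta$, expansion of the squares verifies the classical ground state identity

$$\zeta^TE\zeta-\sum_i\frac{\lambda_i}{y_i}\zeta_i^2=\sum_{i<j}|E_{ij}|\,y_iy_j\Big(\frac{\zeta_i}{y_i}-\frac{\zeta_j}{y_j}\Big)^2 .$$

By (27), $\lambda_i^2\le\lambda_i/y_i$. Hence $\|\lambda\zeta\|^2\le\zeta^TE\zeta$.

Apply this to $\zeta=\bar x-x(1)$. As $0\le\zeta\le z(1)$, we have $\zeta^TD_2\zeta\le n$. Since $\zeta_i=\max_t(x_i(t)-x_i(1))$, we also have

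$$|\zeta_i|\le\int|\dot x_i|\,dt,\qquad |\zeta_i-\zeta_j|\le\int|\dot x_i-\dot x_j|\,dt .$$

By (23), the Cauchy–Schwarz inequality and (19), $\|\zeta\|_Q^2\le\frac12\int\|\dot x\|_Q^2dt\le n/2$. Therefore

$$\|\lambda\bar x\|\le\|\lambda x(1)\|+\|\lambda\zeta\|\le2\sqrt n+\sqrt{3n/2}\le4\sqrt n .$$

Finally,

$$g^TD_2a\le g^TD_2y=g^T\lambda-g^TQy\le4\sqrt n\,\|g/\bar x\|+\sqrt n\,\|g\|_Q .\qquad ∎$$

**Lemma 4.4.** *Assume (22). Then $\int\|u\|_3^3\,dt\le104n$.*

*Proof.* Define the nonnegative vectors

$$g=\int(\tilde a+\tilde b)\,dt\in R^n,\qquad \nu=\int t\,\big(\tilde b/x,\ \tilde a/z\big)\,dt\in R^{2n}.$$

We first bound $\nu$. The Cauchy–Schwarz inequality, applied to each component, gives

$$\|\nu\|^2\le g^T\int(D_1\tilde b+D_2\tilde a)\,dt .$$

Integrating (25) and using (24), we find

$$\tfrac12Qg+\int(D_1\tilde b+D_2\tilde a)\,dt=\Big[\tfrac12Q(a+b)+D_2a+D_1b\Big]_{t=1/2}^{t=1}.$$

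Take the inner product with $g$. The term $D_2a+D_1b$ at $t=1/2$ has a favourable sign and may be dropped. By (26) and Lemma 4.3,

$$\tfrac12\|g\|_Q^2+\|\nu\|^2\le6\sqrt n\,\|g\|_Q+4\sqrt n\,\big(\|g/\bar x\|+\|g/\bar z\|\big). \tag{28}$$

By (25), $g=2\int\tilde b\,dt+\dot x(1)-\dot x(1/2)$. Here $\tilde b/\bar x\le2t\tilde b/x$, and (19) gives $\|\dot x(t)/\bar x\|\le(1+\sqrt2)\sqrt n/t$. Hence

$$\|g/\bar x\|\le4\|\nu\|+8\sqrt n ,$$

and the same bound holds for $\|g/\bar z\|$. Since $6\sqrt n\|g\|_Q-\frac12\|g\|_Q^2\le18n$, inequality (28) implies $\|\nu\|^2\le82n+32\sqrt n\|\nu\|$. Thus

$$\|\nu\|\le35\sqrt n . \tag{29}$$

We turn to the negative cubes. By (19) and (24), $e+p=t(a-b)/x\ge-tb/x$. So the negative part of $p_i$ satisfies $p_i^-\le1+tb_i/x_i$. The symmetry of $H$ gives

$$\sum_ip_i^2p_i^-\le\|p\|^2+t\,b^T(p^2/x)=\|p\|^2+t^2\sum_i\tilde a_i/z_i .$$

Likewise $\sum_iq_i^2q_i^-\le\|q\|^2+t^2\sum_i\tilde b_i/x_i$. As $|u_i|^3=u_i^3+2u_i^2u_i^-$, we conclude from (21) that

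$$\|u\|_3^3\le\frac d{dt}(t\,e^Tu)+4n+2t^2\sum_i\big(\tilde b_i/x_i+\tilde a_i/z_i\big).$$

Integrate, using $|e^Tu|\le2n$ and (29). The result is at most $3n+2n+2\sqrt{2n}\,\|\nu\|\le104n$. ∎

The *comparison matrix* $\langle Q\rangle$ is obtained from $Q$ by replacing each off-diagonal entry $Q_{ij}$ with $-|Q_{ij}|$. It is positive semidefinite if $Q$ is an M-matrix or is diagonally dominant. The same is true if $Q$ is tridiagonal, for then $\langle Q\rangle=\Sigma Q\Sigma$ with a diagonal matrix $\Sigma$ of signs.

**Lemma 4.5.** *If $\langle Q\rangle$ is positive semidefinite, then for every $t_0>0$*

$$\int_{t_0/2}^{t_0}\|u\|_3^3\,\frac{dt}t\le208n .$$

*Proof.* By (19), $u=d\ln\hat x/d\ln t-e$. So $u$ is unchanged by a positive diagonal scaling of the variables, and dividing $f$ by $t_0^2$ reduces the claim to $t_0=1$.

Suppose first that $Q=\langle Q\rangle$. By the Perron–Frobenius theorem, each irreducible diagonal block of $Q$ has a positive eigenvector, and its eigenvalue is nonnegative. Scaling the variables by these eigenvectors produces (22). Lemma 4.4 then gives the claim.

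In general we use the doubling device of Gremban [13]. Let $P$ consist of the positive off-diagonal entries of $Q$, with zeros elsewhere, and put

$$\tilde Q=\begin{pmatrix}Q-P&-P\\-P&Q-P\end{pmatrix},\qquad \tilde c=\begin{pmatrix}c\\-c\end{pmatrix}-\tilde Q\begin{pmatrix}0\\d\end{pmatrix},\qquad \tilde d=\begin{pmatrix}d\\d\end{pmatrix}.$$

The matrix $\tilde Q$ has nonpositive off-diagonal entries. It acts as $\langle Q\rangle$ on vectors $(\zeta,\zeta)$ and as $Q$ on vectors $(\zeta,-\zeta)$, so it is positive semidefinite.

At the point $(x(t),z(t))$, the new objective has gradient $(s-w,\,w-s)$. This point is therefore central for the new problem, with upper slacks $(z,x)$ and multipliers $(s,w)$ and $(w,s)$. The new vector $u$ consists of two copies of the old one. The first case, in dimension $2n$, finishes the proof. ∎

We can now state the main result. Let $I_\beta(n,\varepsilon)$ be the largest number of iterations that the algorithm needs to reduce $\mu$ by the factor $\varepsilon$. The maximum is over all starting points in $N(1/4)$ and all problems (QP) with $Q_{ij}=0$ for $|i-j|>\beta$.

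**Theorem 4.1.** (i) *Suppose $\langle Q\rangle$ is positive semidefinite and $0<\varepsilon<1$. From any point of $N(1/4)$, the algorithm reduces the duality gap of (QP) by the factor $\varepsilon$ within*

$$50\,n^{1/3}\big(1+\ln(1/\varepsilon)\big)$$

*iterations.*

(ii) *For all sufficiently large $n$ and $\ln(1/\varepsilon)\ge32$, with absolute constants,*

$$\begin{aligned}
I_0(n,\varepsilon)&=\Theta\big(n^{1/4}\ln(1/\varepsilon)\big),\\
I_1(n,\varepsilon)&=\Theta\big(n^{1/3}\ln(1/\varepsilon)\big)&&\text{if }\ln(1/\varepsilon)\le n^{2/3},\\
I_\beta(n,\varepsilon)&=\Theta\big(n^{1/2}\ln(1/\varepsilon)\big)&&\text{if }\beta\ge2\text{ and }\ln(1/\varepsilon)\le n^{1/2}.
\end{aligned}$$

*The order of $I_1$ is attained by a diagonally dominant M-matrix.*

*Proof.* By Lemma 4.5, Hölder's inequality and $\|u\|_4\le\|u\|_3$,

$$\int_{t_0/2}^{t_0}\psi\,\frac{dt}t\le n^{1/4}\ln2+(208n)^{1/3}(\ln2)^{2/3}\le5.4\,n^{1/3}.$$

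At most $1+\ln(1/\varepsilon)$ such intervals cover the range of $t$. Part (i) follows from Lemma 4.2, and with it the upper bound for $I_1$.

The upper bound for $\beta\ge2$ is that of [1]. It also follows from Lemma 4.2 and $\|u\|_4\le\sqrt{2n}$. For the lower bounds with $\beta\ge1$, take Examples A and B with $\Gamma=2$ and $r=1$, and start at the central point with $\mu=\mu^*$. Since $4\ln2880<32$, Lemma 2.1 and Theorem 3.1 apply. Each iteration contributes two segments.

If $Q$ is diagonal, the central path splits into one-dimensional paths. Applying (19) to each gives $p_i^2+q_i^2\le2$. Thus $\psi=O(n^{1/4})$, and Lemma 4.2 bounds $I_0$ from above.

For the remaining lower bound take $Q=I$, $c=0$ and $d=e$. The predictor direction satisfies $(e+s/x+w/z)\Delta x=-x$. As $\mu\to0$ within $N(1/4)$, we have uniformly $x\to0$, $w/s\to0$ and $s/x\to e$. Hence $\Delta x/x$ and $\Delta s/s$ tend to $-e/2$, while $\Delta z/z\to0$ and $\Delta w/w\to-e$. If the initial $\mu$ is small enough, every predictor direction therefore has

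$$\Delta x^T\Delta s-\Delta z^T\Delta w\ge n\mu/5 .$$

In $N(\alpha)$ we have $|x^Ts-z^Tw|\le\sqrt{2n}\,\alpha\mu/2$. Now (8) gives $\theta^2n/5\le\frac38\sqrt{2n}$, so $\theta\le2n^{-1/4}$. By (7), each iteration lowers $\ln\mu$ by $O(n^{-1/4})$. ∎

## 5. Final Remarks

The corrector of [1] aims at a reduced value $\bar\mu$ in order to speed up the method. Theorems 3.1 and 4.1 show how much further such changes can go. For tridiagonal, M-matrix and pentadiagonal Hessians, in the stated ranges of $\varepsilon$, the algorithm is already within a constant factor of the best worst-case count among trajectories in a fixed $W(\Gamma)$. Another target $\bar\mu$, another step rule, or arcs of a fixed higher degree cannot alter the exponent while the trajectory stays in that neighbourhood.

The lower bounds concern the central path, not the intrinsic difficulty of the examples. They do not cover infeasible methods, other barriers, or neighbourhoods that bound the products only from below.

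Our bounds are expressed through the reduction of the gap. Each entry of the examples has $O(\ln(n/\varepsilon))$ bits, but we do not claim a lower bound $\Omega(\sqrt nL)$ with $L$ the total input length. We also leave open the exact order of $I_1(n,\varepsilon)$ when $\ln(1/\varepsilon)$ is much larger than $n^{2/3}$.
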